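# Multi-objective Ranking and Selection: Near-Optimal Sampling Laws for Light-Tailed Output via Priced Phantoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider selecting the Pareto set from $r$ independently simulated systems, $p$ of which are Pareto optimal on a fixed number $d\ge2$ of objectives. Applegate, Feldman, Hunter, and Pasupathy express the decay rate of the misclassification probability through $d^p$ convex programs per non-Pareto system. We show that $O(p^{\lfloor d/2\rfloor}\varepsilon^{-d})$ programs, chosen for the allocation at hand, determine the rate to within a factor $1+\varepsilon$. This holds for light-tailed output under a mild support condition, with arbitrary dependence between the objectives. Given access to the rate functions, a randomized algorithm finds an allocation attaining $1-\varepsilon$ times the optimal rate in time $\tilde O(rp^{\lfloor d/2\rfloor}\varepsilon^{-d-2})$. We also prove three lower bounds: (a) the size of our representation is optimal in both $p$ and $\varepsilon$; (b) for $d\ge4$ and general light-tailed output, an exact subfamily of the programs chosen from the Pareto systems alone can require exponential size; and (c) a near-optimal allocation requires $\Omega((r-p)p^{\lfloor d/2\rfloor})$ finite-precision rate-function queries in the worst case.

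**Key words:** multi-objective, ranking and selection, large deviations, shallow cuttings

## 1 Introduction

We study *multi-objective ranking and selection* (MORS), in which a simulation budget is divided among $r$ systems and the systems with non-dominated sample means are reported. A *misclassification* (MC) occurs if this set differs from the true Pareto set. An allocation is judged by the exponential rate at which $\mathbb P\{\mathrm{MC}\}$ decays as the budget grows.

Applegate et al. [2018, Theorem 1] determine this rate for any number of objectives. Their *brute force rate* lists, for each non-Pareto system, all $d^p$ ways of beating each Pareto system on some objective. Because this list is too long to use, they also propose the *phantom rate*, which has $O(p^{\lfloor d/2\rfloor})$ terms per non-Pareto system and underlies their SCORE allocation. They show by example that the phantom rate is inexact for three objectives, and they give no bound on its error.

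We prove that any fixed relative accuracy can be had with the same worst-case order of terms as the phantom rate, and without normality. Table 1 compares this result with the closest earlier ones. Throughout, $h:=\lfloor d/2\rfloor$.

*Table 1: Cost of evaluating the rate at one allocation, for fixed $d$.*

| Method | Output | Accuracy | Cost |
|---|---|---|---|
| Brute force rate [Applegate et al., 2018] | Normal, remarked to extend to light tails | Exact | $O(rd^p)$ convex programs |
| Phantom rate [Applegate et al., 2018] | Normal | No bound given for $d\ge3$ | $O(rp^h)$ convex programs |
| Crépon et al. [2024] | Normal, identity covariance | Exact | $O(rp^d)$ time |
| This paper | Light-tailed, dependent objectives | Factor $1+\varepsilon$, with high probability | $\tilde O(rp^h\varepsilon^{-d})$ time |

### 1.1 Commentary on the Results

The results assume independent systems and the conditions of §3.2. Running times count one score or pairwise-rate evaluation as a step. For normal output, each such evaluation takes $O(1)$ arithmetic operations.

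1. (A short formula for the rate.) A *priced phantom* is a point in objective space together with a price for moving the Pareto systems so that none of them strictly dominates it. Theorem 1 gives $O(p^h\varepsilon^{-d})$ priced phantoms that serve all non-Pareto systems at once, at a given allocation and scale. The main observation is that the cost of moving the Pareto systems is, up to a small error, a count of points in an orthant.

2. (A near-optimal allocation.) Theorem 2 solves the whole allocation problem to relative accuracy $\varepsilon$ in time $\tilde O(rp^h\varepsilon^{-d-2})$, with high probability. For three objectives and fixed $\varepsilon$, this is $\tilde O(rp)$.

3. (Limits to further improvement.) Theorem 3 shows that $p^h\varepsilon^{-d}$ is the right size for a priced list, even for normal output. Theorem 4 shows that, for general output and $d\ge4$, no subexponential subfamily of the brute force terms chosen from the Pareto systems alone is always exact. Theorem 5 shows that, for general output, small fixed $\varepsilon$, and $r\ge2p$, the cost in Theorem 2 is optimal up to logarithmic factors in a finite-precision query model.

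### 1.2 Organization

We discuss earlier work in §2 and state the problem in §3. In §4 we relate the exact rate to an orthant count, and in §5 we construct the priced phantoms. The allocation algorithm is in §6, and the lower bounds are in §7.

### 1.3 Notation and Convention

We write $\mathbf x\leqq\mathbf y$ if $x_k\le y_k$ for all $k$, and $\mathbf x<\mathbf y$ if $x_k<y_k$ for all $k$. The coordinatewise maximum is $\mathbf x\vee\mathbf y$, and $\bar{\mathbb R}:=\mathbb R\cup\{\infty\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. The notation $\tilde O(\cdot)$ also hides factors polynomial in $\log(r/(\varepsilon\delta))$, where $\delta$ is the failure probability. In Theorem 2 it further hides factors polynomial in $\log(2+|\log z|)$, where $z$ is the rate being sought.

## 2 Related Literature

### 2.1 Decay Rates and Optimal Allocations

Glynn and Juneja [2004] introduce rate-optimal allocation for one objective. For two objectives, phantom Pareto systems give the exact rate [Hunter and McClosky, 2016, Feldman and Hunter, 2018]. For more objectives, Li et al. [2018] bound the rate and Applegate et al. [2018] determine it.

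### 2.2 Pareto Set Identification in Bandits

For normal output, the rate coincides with the transportation cost that appears in fixed-confidence Pareto set identification. The closest work to ours is Crépon et al. [2024]. For identity covariance, they write this cost as a minimization in $d$ variables and solve it exactly by enumerating at most $\binom{p+d-1}{d-1}$ cells. Formula (2) below is their reformulation, stated for general laws. We give up exactness, and in return we halve the exponent of $p$ and remove the distributional restriction.

Kone et al. [2025] report that no tractable procedure is available for correlated objectives, and they avoid the computation by posterior sampling. Das et al. [2025] give a fast method for a different max-min problem, formulated through mixed policies and scalarized divergences.

### 2.3 Geometric and Optimization Tools

Lemma 4 is an orthant version of the shallow cuttings of Matoušek [1992]. Such cuttings are standard in approximate range counting, and Har-Peled et al. [2016] obtain the same dependence on accuracy for planes in three dimensions. We prove the version we need, using the sampling arguments of Clarkson and Shor [1989] and Chazelle and Friedman [1990]. The subsampling in Lemma 3 is a relative approximation in the sense of Har-Peled and Sharir [2011]. Algorithm 1 follows the multiplicative-weights method of Garg and Könemann [2007], with the phases of Fleischer [2000]. Our contributions are the reduction of the MORS rate to orthant counting, its consequences, and the lower bounds.

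## 3 Problem Setting and Formulation

### 3.1 Problem Statement

Let $\mathcal S=\{1,\dots,r\}$, $r\ge2$, index the systems. System $s$ has output $\boldsymbol G(s)\in\mathbb R^d$ with mean $\mathbf g(s)$, and all objectives are minimized. A vector $\mathbf x$ dominates $\mathbf y$ if $\mathbf x\leqq\mathbf y$ and $\mathbf x\ne\mathbf y$. The systems with non-dominated means form the Pareto set $\mathcal P=\{1,\dots,p\}$. The letters $i,i'$ denote Pareto systems, and $j$ denotes a non-Pareto system.

An *allocation* is a positive vector $\boldsymbol\alpha$ with $\sum_s\alpha_s=1$. Under budget $n$, system $s$ receives $n_s$ replications, where $n_s/n\to\alpha_s$. The systems with non-dominated sample means form $\hat{\mathcal P}$, and $\mathrm{MC}:=\{\hat{\mathcal P}\ne\mathcal P\}$.

### 3.2 Assumptions

Define
$$\Lambda_s(\boldsymbol\theta):=\log\mathbb E\,e^{\boldsymbol\theta\cdot\boldsymbol G(s)},\qquad I_s(\mathbf x):=\sup_{\boldsymbol\theta}\{\boldsymbol\theta\cdot\mathbf x-\Lambda_s(\boldsymbol\theta)\}.$$

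**Assumption 1.** *The Pareto systems have distinct mean vectors, and each non-Pareto system $j$ has some $i\in\mathcal P$ with $\mathbf g(i)<\mathbf g(j)$.*

**Assumption 2.** *Replications are i.i.d. within each system and independent across systems. Each $\Lambda_s$ is finite near the origin. Some point lies in the interior of $\{I_s<\infty\}$ for every $s$.*

Both assumptions are weaker than those of Applegate et al. [2018]. The second covers nonsingular normal vectors and also, for example, binary vectors with full support.

By Cramér's theorem [Dembo and Zeitouni, 1998, Corollary 6.1.6] and independence, the sample means obey a large deviations principle with rate function $\sum_s\alpha_sI_s(\mathbf x_s)$. Each $I_s$ is convex, has compact sublevel sets, and vanishes only at $\mathbf g(s)$.

## 4 The Exact Decay Rate and an Orthant Count

### 4.1 The Exact Rate

For $t\in\bar{\mathbb R}$ and $\lambda\ge0$, define
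$$J_{ik}(t):=\inf\{I_i(\mathbf y):y_k\ge t\},\qquad q_{ik}(\lambda):=\max\{y_k:I_i(\mathbf y)\le\lambda\}.$$
By the contraction principle, these depend only on the $k$th marginal law of system $i$. By compactness, $J_{ik}(t)\le\lambda$ if and only if $t\le q_{ik}(\lambda)$. In particular, $J_{ik}$ is nondecreasing and lower semicontinuous.

Let $\mathbf w$ be any vector of positive weights, and let $\mathcal K:=\{1,\dots,d\}^p$. For $i\ne i'$ and $\boldsymbol\kappa\in\mathcal K$, define the *exclusion* and *inclusion* rates
$$R^{\rm MCE}_{i'i}(\mathbf w):=\min_{\mathbf x'\leqq\mathbf x}\{w_{i'}I_{i'}(\mathbf x')+w_iI_i(\mathbf x)\},$$
$$R_{j\boldsymbol\kappa}(\mathbf w):=\min_{\mathbf x}\Big\{w_jI_j(\mathbf x)+\sum_{i\in\mathcal P}w_iJ_{i\kappa_i}(x_{\kappa_i})\Big\}.$$
The brute force rate is
$$z(\mathbf w):=\min\Big\{\min_{i\ne i'}R^{\rm MCE}_{i'i}(\mathbf w),\ \min_jR_j(\mathbf w)\Big\},\qquad R_j:=\min_{\boldsymbol\kappa\in\mathcal K}R_{j\boldsymbol\kappa}. \tag{1}$$
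All these functions are nondecreasing and positively homogeneous in $\mathbf w$. The optimal rate is $z^*:=\sup_{\boldsymbol\alpha}z(\boldsymbol\alpha)$.

Finally, let
$$\phi_i(\mathbf x):=\min_kJ_{ik}(x_k),\qquad F_{\mathbf w}(\mathbf x):=\sum_{i\in\mathcal P}w_i\phi_i(\mathbf x).$$
The nondecreasing function $F_{\mathbf w}$ is the least cost of moving the Pareto systems so that none lies strictly below $\mathbf x$. The next lemma restates the theorem of Applegate et al. under our assumptions, which allow ties.

**Lemma 1.** *For every allocation, $-\lim_n n^{-1}\log\mathbb P\{\mathrm{MC}\}=z(\boldsymbol\alpha)\in(0,\infty)$. Moreover,*
$$R_j(\mathbf w)=\min_{\mathbf x\in\mathbb R^d}\{w_jI_j(\mathbf x)+F_{\mathbf w}(\mathbf x)\}. \tag{2}$$

*Proof.* In the space of sample means $(\mathbf x_s)_{s\in\mathcal S}$, consider the open polyhedra
$$\{\mathbf x_{i'}<\mathbf x_i\}\qquad\text{and}\qquad\{x_{j\kappa_i}<x_{i\kappa_i}\text{ for all }i\in\mathcal P\}.$$
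On the first, $i\notin\hat{\mathcal P}$. On the second, no member of $\mathcal P$ dominates $j$, which is impossible if $\hat{\mathcal P}=\mathcal P$. So each polyhedron is contained in MC.

Now take a point outside all the closures. Each $j$ has a Pareto system strictly below it, and no $\mathbf x_{i'}\leqq\mathbf x_i$ holds with $i'\ne i$. By transitivity, no $j$ dominates a Pareto system, so $\hat{\mathcal P}=\mathcal P$. Thus MC lies between the union of the polyhedra and the union of their closures.

Perturbing the common interior point of Assumption 2 gives a point of finite cost in each open polyhedron. By convexity, the infimum of $\sum_s\alpha_sI_s$ over the polyhedron then equals the infimum over its closure. These infima are $R^{\rm MCE}_{i'i}$ and $R_{j\boldsymbol\kappa}$. They are positive because, by Assumption 1, no closure contains the vector of true means. The large deviations principle gives the limit.

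Formula (2) follows by exchanging the minima over $\boldsymbol\kappa$ and $\mathbf x$. ∎

### 4.2 Replacing the Pareto Systems by Points

For a finite multiset $\mathcal N\subset\mathbb R^d$, define the *depth*
$$D_{\mathcal N}(\mathbf x):=|\{\mathbf y\in\mathcal N:\mathbf y<\mathbf x\}|.$$
Write $\mathbf q_i(\lambda):=(q_{i1}(\lambda),\dots,q_{id}(\lambda))$. For every $\mathbf x\in\bar{\mathbb R}^d$,
$$\phi_i(\mathbf x)>\lambda\iff\mathbf q_i(\lambda)<\mathbf x. \tag{3}$$
So $\phi_i(\mathbf x)$ measures how much of the curve $\lambda\mapsto\mathbf q_i(\lambda)$ lies in the orthant below $\mathbf x$. We discretize these curves.

Fix $\mathbf w$, a level $\tau>0$, and $\xi\in(0,1]$. Write $[t]:=\min(t,3\tau)$. Call a pair $(\mathcal N,\Delta)$ a *$\xi$-model* if $0<\Delta\le\tau$, $\Delta|\mathcal N|=3p\tau$, and
$$\big|[\Delta D_{\mathcal N}(\mathbf x)]-[F_{\mathbf w}(\mathbf x)]\big|\le\xi\tau\quad\text{for all }\mathbf x\in\bar{\mathbb R}^d.$$

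**Lemma 2.** *Let $K=\lceil p/\xi\rceil$ and $\Delta_0=\tau/K$. Let $\mathcal N_0$ be the multiset of the points $\mathbf q_i(l\Delta_0/w_i)$, for $i\in\mathcal P$ and $l=0,\dots,3K-1$. Then $(\mathcal N_0,\Delta_0)$ is a $\xi$-model.*

*Proof.* By (3), system $i$ contributes $\min\{\lceil w_i\phi_i(\mathbf x)/\Delta_0\rceil,3K\}$ to the depth of $\mathbf x$. Summing over $i$ gives
$$[F_{\mathbf w}]\le\Delta_0D_{\mathcal N_0}\le F_{\mathbf w}+p\Delta_0\le F_{\mathbf w}+\xi\tau.\qquad∎$$

This model has order $p^2/\xi$ points, which is too many to write down quickly when $d\le3$. A sample from it is enough.

**Lemma 3.** *Let $\mathcal N_1$ consist of $m=\lceil21p\xi^{-2}\log(2(|\mathcal N_0|+1)^d/\delta)\rceil$ independent uniform draws from $\mathcal N_0$, and let $\Delta_1=3p\tau/m$. With probability at least $1-\delta$, $(\mathcal N_1,\Delta_1)$ is a $2\xi$-model.*

*Proof.* Fix $\mathbf x$. The variable $X=\Delta_1D_{\mathcal N_1}(\mathbf x)$ is $\Delta_1$ times a binomial, and has mean $\mu=\Delta_0D_{\mathcal N_0}(\mathbf x)$. If $\mu\le3\tau$, Bernstein's inequality gives
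$$\mathbb P\{|X-\mu|>\xi\tau\}\le2\exp\Big(-\frac{\xi^2\tau^2}{2\Delta_1(3\tau+\xi\tau/3)}\Big)\le2e^{-\xi^2m/(21p)}.$$
If $\mu>3\tau$, stochastic monotonicity of the binomial gives the same bound for $\mathbb P\{X<3\tau-\xi\tau\}$. In either case $|[X]-[\mu]|\le\xi\tau$ outside an event of that probability.

There are at most $(|\mathcal N_0|+1)^d$ distinct sets $\{\mathbf y\in\mathcal N_0:\mathbf y<\mathbf x\}$. A union bound and Lemma 2 finish the proof. ∎

## 5 Priced Phantoms: A Guaranteed Approximation to the Brute Force Rate

### 5.1 Covering the Points of Small Depth

A *phantom* of a finite point set is a maximal point of depth zero in $\bar{\mathbb R}^d$, that is, the apex of a maximal empty orthant. We use the following result.

**Fact** [Kaplan et al., 2008]. *A set of $m$ points in $\mathbb R^d$, no two of which agree in any coordinate, has $O((m+1)^h)$ phantoms. They can be listed in time $O((m+1)^h)$ times a polylogarithmic factor in $m$.*

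**Lemma 4.** *Let $\mathcal N$ be a multiset of $m\ge1$ points with depth function $D$. Let $L\ge2$ and $\xi\in(0,1]$, and put $M=(1+m/L)^h\xi^{-d}$. There is a set $\mathcal V\subset\bar{\mathbb R}^d$ of size $O(M)$ such that every $\mathbf x\in\mathbb R^d$ with $D(\mathbf x)\le L$ has some $\mathbf v\in\mathcal V$ with*
$$\mathbf x\leqq\mathbf v\qquad\text{and}\qquad D(\mathbf v)\le D(\mathbf x)+\xi L.$$
*With probability at least $1-\delta$, a set with this covering property, and the depths of its points, can be computed in time $(m+M)\operatorname{polylog}(2m/\delta)$.*

*Proof.* **Step 1: ranks.** Break ties arbitrarily and replace each coordinate of each point by its rank. Map a real point $\mathbf x$ to the point of $\{1,\dots,m+1\}^d$ with coordinates $1+|\{\mathbf y\in\mathcal N:y_k<x_k\}|$. This preserves depth.

Map a rank vector back by replacing each rank with the corresponding coordinate value, and $m+1$ with $\infty$. This does not increase depth, and it preserves the relation $\mathbf x\leqq\mathbf v$. We may therefore work in $\{1,\dots,m+1\}^d$.

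Call $\mathbf v$ a *vertex* if, for each $k$ with $v_k\le m$, the point of $\mathcal N$ whose $k$th coordinate is $v_k$ lies strictly below $\mathbf v$ in all other coordinates. Let $B(\mathbf v)$ be the set of these at most $d$ points. Let $A(\mathbf v)=\{\mathbf y\in\mathcal N:\mathbf y<\mathbf v\}$, which is disjoint from $B(\mathbf v)$. The phantoms of a subset $\mathcal Q\subseteq\mathcal N$ are exactly the vertices with $B(\mathbf v)\subseteq\mathcal Q$ and $A(\mathbf v)\cap\mathcal Q=\emptyset$.

**Step 2: a moment bound.** Put $\rho=1/L$. Keep each point independently with probability $\rho/2$, and count the phantoms of the sample. By the Fact and the moments of the binomial,
$$\sum_{\text{vertices }\mathbf v}(\rho/2)^{|B(\mathbf v)|}(1-\rho/2)^{D(\mathbf v)}=O((1+\rho m)^h).$$
We have $(1-\rho)^D\le(1-\rho/2)^De^{-\rho D/2}$, and $(1+t)^{2d}e^{-t/2}$ is bounded for $t\ge0$. Hence
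$$\sum_{\text{vertices }\mathbf v}\rho^{|B(\mathbf v)|}(1-\rho)^{D(\mathbf v)}(1+\rho D(\mathbf v))^{2d}=O((1+\rho m)^h). \tag{4}$$

**Step 3: a grid below each vertex.** Let $b=\lfloor\xi L/d\rfloor+1$. Let $T_k$ consist of $v_k$ and every $b$th value in the sorted list of $k$th coordinates of $A(\mathbf v)$. The grid $T(\mathbf v)=\prod_kT_k$ has at most $(d/\xi)^d(1+\rho D(\mathbf v))^d$ points.

Given $\mathbf x\leqq\mathbf v$, round each coordinate up to $T_k$ to get $\mathbf x'$. A point counted by $D(\mathbf x')$ but not by $D(\mathbf x)$ belongs to $A(\mathbf v)$ and satisfies $x_k\le y_k<x'_k$ for some $k$. There are at most $b-1$ such points for each $k$. Thus $D(\mathbf x')\le D(\mathbf x)+\xi L$.

It remains to choose vertices so that every $\mathbf x$ of depth at most $L$ lies below one of them. The union of their grids will be $\mathcal V$.

**Step 4: existence.** Form $\mathcal Q$ by keeping each point with probability $\rho$. Call a vertex $\mathbf v$ *useful* if $B(\mathbf v)\subseteq\mathcal Q$ and some $\mathbf x\leqq\mathbf v$ with $D(\mathbf x)\le L$ has the same points of $\mathcal Q$ strictly below it as $\mathbf v$.

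Every $\mathbf x$ with $D(\mathbf x)\le L$ lies below a useful vertex. To find one, increase the coordinates of $\mathbf x$ for as long as no new point of $\mathcal Q$ comes strictly below it.

Suppose $\mathbf v$ is useful. Choose a set $E\subseteq\mathcal Q\cap A(\mathbf v)$ of at most $d$ points that attains the coordinatewise maxima of $\mathcal Q\cap A(\mathbf v)$. Let
$$A_E=\Big\{\mathbf y\in A(\mathbf v):\mathbf y\leqq\bigvee E\Big\},\qquad A_\emptyset=\emptyset.$$
Every point of $A_E$ is strictly below $\mathbf x$, so $|A_E|\le L$. Also, $\mathcal Q$ contains $B(\mathbf v)\cup E$ and misses $A(\mathbf v)\setminus A_E$. A union bound over $E$ gives
$$
\begin{aligned}
\mathbb P\{\mathbf v\text{ is useful}\}&\le\sum_{t=0}^d\binom{D(\mathbf v)}{t}\rho^{|B(\mathbf v)|+t}(1-\rho)^{D(\mathbf v)-L}\\
&\le4\rho^{|B(\mathbf v)|}(1-\rho)^{D(\mathbf v)}(1+\rho D(\mathbf v))^d,
\end{aligned}
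$$
where we used $(1-1/L)^L\ge1/4$. By (4), the grids of the useful vertices have expected total size $O(M)$. Some outcome of $\mathcal Q$ attains this bound.

**Step 5: computation.** Store $\mathcal N$ in a range tree, so that each depth and each element of a set $T_k$ can be found in polylogarithmic time. In one round, draw $\mathcal Q$ as in Step 4, list its phantoms, and output their grids.

By the Fact and (4), a round takes expected time $(m+M)\operatorname{polylog}(2m)$. Abort the round if it exceeds eight times this bound. This happens with probability at most $1/8$.

A fixed $\mathbf x$ with $D(\mathbf x)\le L$ lies below a phantom of $\mathcal Q$ with probability $(1-\rho)^{D(\mathbf x)}\ge1/4$. So each round covers it with probability at least $1/8$. After $\lceil8\log((m+1)^d/\delta)\rceil$ independent rounds, all such $\mathbf x$ are covered with probability at least $1-\delta$. ∎

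### 5.2 The Priced Phantom Rate

The *score* of system $j$ at $\mathbf v\in\bar{\mathbb R}^d$ is
$$\mathbb S_j(\mathbf v):=\inf_{\mathbf x\leqq\mathbf v}I_j(\mathbf x).$$
This is the quantity that SCORE evaluates at the phantoms of the Pareto means. A *priced list* is a finite set $\mathcal V\subset\bar{\mathbb R}^d$ with real prices $c(\mathbf v)$. It defines
$$\hat R_j:=\min_{\mathbf v\in\mathcal V}\{w_j\mathbb S_j(\mathbf v)+c(\mathbf v)\}.$$
We can now state our main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix positive weights $\mathbf w$, a level $\tau>0$, and $\varepsilon\in(0,1]$. There is a priced list of $O(p^h\varepsilon^{-d})$ points such that $c\ge F_{\mathbf w}$ on $\mathcal V$ and, for every non-Pareto system $j$,*
$$R_j(\mathbf w)\le\hat R_j,\qquad\text{and}\qquad\hat R_j\le R_j(\mathbf w)+\varepsilon\tau\ \text{ if }R_j(\mathbf w)\le\tau. \tag{5}$$
*The list depends only on $\tau$, $\varepsilon$, and the weights and marginal laws of the Pareto systems.*

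*With probability at least $1-\delta$, a list satisfying the same inequalities can be built in time $\tilde O(p^h\varepsilon^{-d})$, counting each evaluation of a function $q_{ik}$ as one step.*

*Proof.* Put $\xi=\varepsilon/6$, and let $(\mathcal N,\Delta)$ be a $2\xi$-model with depth function $D$. Apply Lemma 4 with $L=2\tau/\Delta\ge2$. Since $|\mathcal N|/L=3p/2$, we have $M=O(p^h\varepsilon^{-d})$.

Give each resulting point the price
$$c(\mathbf v)=\Delta D(\mathbf v)+2\xi\tau,$$
and discard the points with $c(\mathbf v)>2\tau$. A retained point has $[F_{\mathbf w}(\mathbf v)]\le c(\mathbf v)\le2\tau$, and hence $F_{\mathbf w}(\mathbf v)\le c(\mathbf v)$.

For any $\mathbf x\leqq\mathbf v$, monotonicity and (2) give
$$w_jI_j(\mathbf x)+c(\mathbf v)\ge w_jI_j(\mathbf x)+F_{\mathbf w}(\mathbf x)\ge R_j(\mathbf w).$$
This proves the first inequality in (5).

Now suppose $R_j(\mathbf w)\le\tau$, and let $\mathbf x$ attain the minimum in (2). Then $F_{\mathbf w}(\mathbf x)\le\tau$, so the model gives
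$$\Delta D(\mathbf x)\le F_{\mathbf w}(\mathbf x)+2\xi\tau\le2\tau.$$
Lemma 4 supplies $\mathbf v\geqq\mathbf x$ with $\Delta D(\mathbf v)\le\Delta D(\mathbf x)+2\xi\tau$. Its price satisfies
$$c(\mathbf v)\le F_{\mathbf w}(\mathbf x)+6\xi\tau=F_{\mathbf w}(\mathbf x)+\varepsilon\tau\le2\tau,$$
so it was retained. Since $\mathbb S_j(\mathbf v)\le I_j(\mathbf x)$, the second inequality follows.

For existence, use the model of Lemma 2. For the construction, use Lemma 3, computing only the $\tilde O(p\varepsilon^{-2})$ sampled points. Allow failure probability $\delta/2$ in each of Lemmas 3 and 4. ∎

The theorem also shortens the brute force formula itself. For $\mathbf v\in\mathcal V$, choose $\kappa_i(\mathbf v)\in\operatorname{argmin}_kJ_{ik}(v_k)$ for each $i$.

**Corollary 1.** *Take $\mathbf w=\boldsymbol\alpha$ and any $\tau\in[z(\boldsymbol\alpha),2z(\boldsymbol\alpha)]$. In (1), either replace each $R_j$ by $\hat R_j$, or replace the $d^p$ vectors of $\mathcal K$ by the $O(p^h\varepsilon^{-d})$ vectors $\boldsymbol\kappa(\mathbf v)$. In both cases the result lies between $z(\boldsymbol\alpha)$ and $(1+2\varepsilon)z(\boldsymbol\alpha)$.*

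*Proof.* We have $R_j\le R_{j\boldsymbol\kappa(\mathbf v)}\le w_j\mathbb S_j(\mathbf v)+c(\mathbf v)$ for every $\mathbf v\in\mathcal V$. So no term of (1) decreases, and by (5) the smallest term increases by at most $\varepsilon\tau$. ∎

The algorithm of the next section finds a suitable level $\tau$ by search.

## 6 Computing a Near-Optimal Allocation

We count an arithmetic operation as one step. We also count each of the following as one step:

- evaluating $J_{ik}$ or $q_{ik}$;
- evaluating a score $\mathbb S_j(\mathbf v)$;
- solving an exclusion program, including the values of $I_i$ and $I_{i'}$ at its minimizer.

For normal output with variances $\sigma_k^2(i)$,
$$J_{ik}(t)=\frac{(t-g_k(i))_+^2}{2\sigma_k^2(i)},\qquad q_{ik}(\lambda)=g_k(i)+\sigma_k(i)\sqrt{2\lambda}.$$
The other two operations are then strictly convex quadratic programs with at most $d$ constraints. They can be solved by trying all $2^d$ active sets. So for normal output, with arbitrary covariance matrices, each step takes $O(1)$ arithmetic operations and square roots.

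### 6.1 Testing One Term of the Rate

A *block* is an ordered pair $(i',i)$ or a non-Pareto system $j$. Its rate is the corresponding term $R^{\rm MCE}_{i'i}$ or $R_j$ of (1). A *witness* is a vector $\mathbf a\in[0,\infty)^r$ such that $\mathbf w'\cdot\mathbf a\ge z(\mathbf w')$ for all positive $\mathbf w'$. Since $z>0$, a witness is nonzero.

**Lemma 5.** *There is a test which, given a block and $(\mathbf w,\tau)$, returns either nothing or a witness with $\mathbf w\cdot\mathbf a\le(1+\varepsilon)\tau$. If the block's rate at $\mathbf w$ is at most $\tau$, the test returns a witness with probability at least $1-\delta$. It takes $O(1)$ steps for a pair and $\tilde O(p^h\varepsilon^{-d})$ steps for a non-Pareto system.*

*Proof.* For a pair, solve the exclusion program, and set $a_{i'}=I_{i'}(\mathbf x')$ and $a_i=I_i(\mathbf x)$ at its minimizer.

For a system $j$, build the list of Theorem 1 and choose $\mathbf v$ attaining $\hat R_j$. If the list is empty, return nothing. Otherwise set $a_j=\mathbb S_j(\mathbf v)$ and $a_i=\phi_i(\mathbf v)$ for all $i\in\mathcal P$.

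In both cases the other entries are zero, and we return $\mathbf a$ if $\mathbf w\cdot\mathbf a\le(1+\varepsilon)\tau$. The entries of $\mathbf a$ are the costs of a feasible point of the exclusion program, or upper bounds on those of a feasible point of (2). Feasibility does not depend on the weights, so a returned vector is a witness.

For a pair, $\mathbf w\cdot\mathbf a$ equals the block's rate. For a system $j$, a successful construction gives $\mathbf w\cdot\mathbf a\le\hat R_j$, and (5) applies. ∎

Because $p^2\le rp^h$, testing every block once takes $\tilde O(rp^h\varepsilon^{-d})$ steps.

### 6.2 The Allocation Algorithm

**Algorithm 1**

1. Set $\mathbf w=\mathbf 1$. Find $\tau\in[z(\mathbf 1)/2,z(\mathbf 1)]$ by the search in Theorem 2(a).
2. Record the allocation $\mathbf w/\|\mathbf w\|_1$ with the value $\tau/\|\mathbf w\|_1$. Then set $\tau\leftarrow(1+\varepsilon)\tau$.
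3. For each block in turn, while its test at $(\mathbf w,\tau)$ returns a witness $\mathbf a$:
   - set $w_s\leftarrow w_s(1+\varepsilon a_s/\|\mathbf a\|_\infty)$ for all $s$;
   - if $\|\mathbf w\|_1\ge r^{1/\varepsilon}$, stop and return the recorded allocation with the largest value.
4. Return to step 2.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. Given $\mathcal P$ and the operations above, each of the following can be computed with probability at least $1-\delta$:*

*(a) for a given allocation $\boldsymbol\alpha$, a number $\tilde z$ with $\tilde z\le z(\boldsymbol\alpha)\le(1+\varepsilon)\tilde z$, in $\tilde O(rp^h\varepsilon^{-d})$ steps;*

*(b) an allocation $\boldsymbol\alpha$ with $z(\boldsymbol\alpha)\ge(1-\varepsilon)z^*$, in $\tilde O(rp^h\varepsilon^{-d-2})$ steps.*

*Proof.* We run the procedures with $\varepsilon<1/4$ and rescale $\varepsilon$ by a constant at the end. Give the $t$th test failure probability $\delta/(2t^2)$, and work on the event that no test fails.

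(a) Test all blocks at level $\tau$. If a witness is returned, then $z(\boldsymbol\alpha)\le(1+\varepsilon)\tau$. If none is returned, then $z(\boldsymbol\alpha)>\tau$.

Search the levels $(1+\varepsilon)^t$, $t\in\mathbb Z$, by doubling $|t|$ and then bisecting. This finds an integer $t$ such that no witness is returned at $t$ and one is returned at $t+1$. Then
$$(1+\varepsilon)^t<z(\boldsymbol\alpha)\le(1+\varepsilon)^{t+2}.$$
The search uses $O(\log(2+(1+|\log z(\boldsymbol\alpha)|)/\varepsilon))$ levels.

(b) Call one execution of steps 2 and 3 a *phase*. The weights only increase. So once a block's test returns nothing, its rate exceeds $\tau$ for the rest of the phase. Hence $z(\mathbf w)\ge\tau$ whenever step 2 begins, and every recorded allocation has rate at least its recorded value.

*Running time.* Each update multiplies some weight by $1+\varepsilon$, and all weights are below $r^{1/\varepsilon}$ before the last update. So there are $O(r\varepsilon^{-2}\log r)$ updates. Whenever step 2 begins,
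$$z(\mathbf 1)/2\le\tau\le z(\mathbf w)\le r^{1/\varepsilon}z(\mathbf 1),$$
so there are $O(\varepsilon^{-2}\log r)$ phases. Each test either causes an update or ends the work on a block in that phase. Lemma 5 now gives the time bound. Step 1 is within this bound by (a), since $z^*\le z(\mathbf 1)\le rz^*$.

*Accuracy.* Let $\beta$ be the largest recorded value. During step 3 we have $\tau\le(1+\varepsilon)\beta\|\mathbf w\|_1$. So every witness used satisfies
$$\mathbf w\cdot\mathbf a\le(1+\varepsilon)^2\beta\|\mathbf w\|_1.$$
Let $Y$ be the sum of $1/\|\mathbf a\|_\infty$ over all updates, and let $W$ be the final value of $\|\mathbf w\|_1$. An update increases $\|\mathbf w\|_1$ by $\varepsilon\,\mathbf w\cdot\mathbf a/\|\mathbf a\|_\infty$. Therefore
$$\log W\le\log r+\varepsilon(1+\varepsilon)^2\beta Y.$$

For a lower bound, use $1+\varepsilon t\ge(1+\varepsilon)^t$ on $[0,1]$. For any allocation $\boldsymbol\alpha$, the final weights satisfy
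$$\log W\ge\sum_s\alpha_s\log w_s\ge\log(1+\varepsilon)\sum_{\text{updates}}\frac{\boldsymbol\alpha\cdot\mathbf a}{\|\mathbf a\|_\infty}\ge\log(1+\varepsilon)\,Yz(\boldsymbol\alpha).$$
The stopping rule gives $\log r\le\varepsilon\log W$. Combining these inequalities and taking the supremum over $\boldsymbol\alpha$,
$$\beta\ge\frac{(1-\varepsilon)\log(1+\varepsilon)}{\varepsilon(1+\varepsilon)^2}\,z^*\ge(1-4\varepsilon)z^*.\qquad∎$$

**Remark (inexact scores).** Suppose scores are returned with additive error at most $\eta$, where $\eta$ is at most the rate being sought. Add $\eta$ to every answer. Returned vectors are still witnesses, and a test of $j$ that returns nothing shows $R_j(\mathbf w)>\tau-2\eta w_j$. The proof then goes through with the invariant $z(\mathbf w)+2\eta\|\mathbf w\|_1\ge\tau$. The time bounds are unchanged, and the guarantees weaken by an additive $2\eta$.

## 7 Lower Bounds

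### 7.1 A Configuration with Many Corners

Let $p\ge d+1$. If $d$ is odd, give one Pareto system the mean $(-1,\dots,-1,1)$. Divide the remaining Pareto systems into $h$ groups, of sizes $m_l\ge\lfloor(p-1)/h\rfloor\ge2$.

The means in group $l$ have coordinates $(2l-1,2l)$ equal to
$$\big(a,\,1/(a+1)\big),\qquad a=0,\dots,m_l-1,$$
and all other coordinates equal to $-1$. These $p$ means are pairwise incomparable.

Let $\mathcal H$ be the convex set defined by
$$1\le x_{2l-1}\le m_l,\qquad x_{2l}\ge1/x_{2l-1}\qquad(l=1,\dots,h),$$
together with $x_d=1$ if $d$ is odd. A *corner* is a point of $\mathcal H$ in which each coordinate pair equals $(b_l,1/b_l)$ for an integer $b_l$. The set $\mathcal C$ of corners has $\prod_lm_l=\Omega(p^h)$ elements.

**Lemma 6.** *Every corner is an extreme point of $\mathcal H$. A point of $\mathcal H$ has a Pareto mean strictly below it if and only if it is not a corner.*

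*Proof.* The first claim follows from the strict convexity of $1/t$.

If a coordinate pair $(t,t')$ is not of the form $(b,1/b)$ with $b$ an integer, then $a=\lceil t\rceil-1$ satisfies $a<t$ and $1/(a+1)<t'$. The corresponding mean lies strictly below the point. At a corner, no integer $a$ satisfies both $a<b_l$ and $a+1>b_l$. The additional mean for odd $d$ ties with every corner in the last coordinate. ∎

### 7.2 The Size of a Priced List

**Theorem 3.** *Let $p\ge d+1$ and $\varepsilon\le1/(2d)$. There are $p$ normal Pareto systems with identity covariance, and a level $\tau$, for which the following holds at unit weights. Every priced list that satisfies (5) for all normal non-Pareto systems has $\Omega(p^h\varepsilon^{-d})$ points.*

*Proof.* Use the means of §7.1, and write $F=F_{\mathbf 1}$. Let
$$\hat F(\mathbf x)=\min\{c(\mathbf v):\mathbf v\in\mathcal V,\ \mathbf v\geqq\mathbf x\}.$$
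If $F(\mathbf x)>0$, a system $j$ with law $N(\mathbf x,\sigma^2\mathrm{Id})$ is non-Pareto, and $R_j\le F(\mathbf x)$. As $\sigma\to0$, we have $R_j\to F(\mathbf x)$ and $\hat R_j\to\hat F(\mathbf x)$. So (5) implies
$$\hat F(\mathbf x)\ge F(\mathbf x),\qquad\text{and}\qquad\hat F(\mathbf x)\le F(\mathbf x)+\varepsilon\tau\ \text{ if }F(\mathbf x)\le\tau. \tag{6}$$

Consider the $\Omega(p^h)$ corners $\mathbf u$ with $b_l<m_l$ for all $l$. For each coordinate $k$, exactly one Pareto mean ties with $\mathbf u$ in coordinate $k$ and is strictly below it elsewhere. Every other mean exceeds $\mathbf u$ in some coordinate. Hence
$$F(\mathbf u+\mathbf y)=\|\mathbf y\|^2/2\quad\text{for small }\mathbf y\geqq\mathbf 0.$$
For distinct corners, Lemma 6 gives $F(\mathbf u\vee\mathbf u')>0$. Choose $\tau$ so small that the displayed formula holds for $\|\mathbf y\|^2\le2\tau$, and $F(\mathbf u\vee\mathbf u')>2\tau$ for all distinct corners.

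Take as test points all $\mathbf u+\mathbf y$ with
$$y_k=\sqrt{4\varepsilon\tau t_k},\qquad t_k\in\{1,\dots,\lfloor1/(2d\varepsilon)\rfloor\}.$$
There are $\Omega(p^h\varepsilon^{-d})$ of them, and each has $0<F\le\tau$.

Suppose that the same $\mathbf v$ attains $\hat F$ at two test points $\mathbf x\ne\mathbf x'$. Then $\mathbf x\vee\mathbf x'\leqq\mathbf v$, so by (6),
$$F(\mathbf x\vee\mathbf x')\le c(\mathbf v)\le\min\{F(\mathbf x),F(\mathbf x')\}+\varepsilon\tau\le2\tau.$$
If the points belong to different corners, the left side exceeds $2\tau$. If they belong to the same corner, the left side is at least $\min\{F(\mathbf x),F(\mathbf x')\}+2\varepsilon\tau$. Both cases are impossible, so each test point needs its own member of $\mathcal V$. ∎

### 7.3 The Cost of Exactness

The vectors in Corollary 1 are chosen from the Pareto systems and the level alone. For general output, a choice based on the Pareto systems cannot be both short and exact.

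**Theorem 4.** *Let $d\ge4$ and $p\ge1$. There are $p$ light-tailed Pareto systems with the following property at unit weights. For each $\boldsymbol\kappa\in\{1,\dots,d-2\}^p$, there is a normal non-Pareto system $j$ for which $R_{j\boldsymbol\kappa}$ is strictly smaller than every other $R_{j\boldsymbol\kappa'}$ and every exclusion rate.*

*Hence a subset of $\mathcal K$ that gives the exact rate for all choices of the non-Pareto systems has at least $(d-2)^p$ elements.*

*Proof.* Assign distinct numbers $t_{\boldsymbol\kappa}\in(0,1]$ to these vectors, and let $\varphi$ be the standard normal density. Let $t$ range over the numbers $t_{\boldsymbol\kappa}$ and zero. The functions $e^{ty}$ and $(y-t)e^{ty}$ are linearly independent on $[0,1]$.

Therefore, for each $i$ and each $k\le d-2$, there is a bounded function $\psi$ supported on $[0,1]$ such that, for all these $t$,
$$\int(y-t)e^{ty}\psi\varphi\,dy=0,\qquad\int e^{ty}\psi\varphi\,dy=\begin{cases}1&\text{if }t=t_{\boldsymbol\kappa}\text{ and }\kappa_i=k,\\0&\text{otherwise.}\end{cases}$$
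Give objective $k$ of system $i$ the density $(1+\gamma\psi)\varphi$, where $\gamma>0$ is small enough to keep it positive.

This law has mean zero, and its moment generating function $\mathsf M$ satisfies $\mathsf M'(t)=t\mathsf M(t)$ at each $t_{\boldsymbol\kappa}$. Hence
$$J_{ik}(t_{\boldsymbol\kappa})=t_{\boldsymbol\kappa}^2-\log\mathsf M(t_{\boldsymbol\kappa}).$$
This equals $t_{\boldsymbol\kappa}^2/2$ if $k\ne\kappa_i$, and is strictly smaller if $k=\kappa_i$.

Let $H=2\sqrt p$. Give the last two objectives of system $i$ the laws $N(Hi,1)$ and $N(-Hi,1)$, and make all objectives independent. Every exclusion rate is then at least $H^2/4=p$.

Let $j$ have law $N(\mathbf x,\sigma^2\mathrm{Id})$ with $\mathbf x=(t_{\boldsymbol\kappa},\dots,t_{\boldsymbol\kappa},H(p+1),0)$. As $\sigma\to0$,
$$R_{j\boldsymbol\kappa'}\to\sum_iJ_{i\kappa_i'}(x_{\kappa_i'}).$$
A summand with $\kappa_i'>d-2$ is at least $H^2/2=2p$. So the limit is uniquely minimized at $\boldsymbol\kappa'=\boldsymbol\kappa$, where it is less than $p/2$. Take $\sigma$ small. ∎

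### 7.4 The Number of Rate-Function Queries

The last bound applies to every method, whether or not it uses phantoms. Fix any precision $\eta>0$. An algorithm is given the laws of the Pareto systems. It learns about a non-Pareto system $j$ only by querying values of $\Lambda_j$, $I_j$, or $\mathbb S_j$. Each answer may contain an adversarial additive error of at most $\eta$. By the remark in §6.2, our algorithm works in this model.

**Theorem 5.** *Let $p\ge d+1$ and $r\ge p+2$. Consider the instances satisfying Assumptions 1 and 2 in which equal allocation has rate at least one. Suppose a randomized algorithm performs one of the following tasks with probability at least $2/3$ on every such instance:*

*(a) estimating the rate of equal allocation to within a factor of two;*

*(b) returning an allocation with $z(\boldsymbol\alpha)\ge\frac23z^*$.*

*Then it makes $\Omega((r-p)p^h)$ queries in the worst case.*

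*Proof.* **The instances.** Use the means of §7.1, with covariance $\sigma^2\mathrm{Id}$. Let $C=|\mathcal C|$. Choose $\gamma>0$ so small that
$$\log(1+\gamma C^2)\le\eta,\qquad-\log(1-\gamma)\le\eta,\qquad\Gamma:=\log(1/\gamma)\ge2r.$$
Let $\boldsymbol X$ be the midpoint of a uniformly random pair of distinct corners. For $\mathbf u\in\mathcal C$, let $\boldsymbol X^{\mathbf u}$ equal $\mathbf u$ with probability $\gamma$, and otherwise equal $\boldsymbol X$. Let $\boldsymbol Z$ be an independent standard normal vector.

In the *base instance*, every non-Pareto system has the law of $\boldsymbol X+\sigma\boldsymbol Z$. In the *alternative* $(j,\mathbf u)$, system $j$ instead has the law of $\boldsymbol X^{\mathbf u}+\sigma\boldsymbol Z$.

The support of $\boldsymbol X$ and the support of $\boldsymbol X^{\mathbf u}$ have convex hulls inside $\mathcal H$. By Lemma 6, the first hull contains no corner, and the second contains only $\mathbf u$. Neither mean is a corner. So all these instances satisfy Assumptions 1 and 2.

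**Each query is sensitive to at most one alternative.** Let $\Lambda^0$ and $\Lambda^{\mathbf u}$ be the cumulant functions of the two laws. Then
$$\Lambda^{\mathbf u}(\boldsymbol\theta)-\Lambda^0(\boldsymbol\theta)=\log\Big(1-\gamma+\gamma\,\frac{e^{\boldsymbol\theta\cdot\mathbf u}}{\mathbb Ee^{\boldsymbol\theta\cdot\boldsymbol X}}\Big)\ge-\eta.$$
Each midpoint has probability at least $C^{-2}$. Hence, for $\mathbf u\ne\mathbf u'$,
$$\min\{e^{\boldsymbol\theta\cdot\mathbf u},e^{\boldsymbol\theta\cdot\mathbf u'}\}\le e^{\boldsymbol\theta\cdot(\mathbf u+\mathbf u')/2}\le C^2\,\mathbb Ee^{\boldsymbol\theta\cdot\boldsymbol X}.$$
So at each $\boldsymbol\theta$, all corners but at most one satisfy $\Lambda^{\mathbf u}(\boldsymbol\theta)\le\Lambda^0(\boldsymbol\theta)+\eta$.

The rate function is the maximum of $\boldsymbol\theta\cdot\mathbf x-\Lambda(\boldsymbol\theta)$. By convex duality, the score at $\mathbf v$ is the maximum of $\boldsymbol\theta\cdot\mathbf v-\Lambda(\boldsymbol\theta)$ over $\boldsymbol\theta\leqq\mathbf 0$, with $\theta_k=0$ when $v_k=\infty$. The normal noise ensures that these maxima are attained.

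Passing from $\Lambda^0$ to $\Lambda^{\mathbf u}$ raises either maximum by at most $\eta$. Evaluating at the base maximizer shows that it lowers the maximum by at most $\eta$, for all corners but at most one. Thus the exact base answer to any query is admissible in all alternatives but at most one.

**The rates.** In alternative $(j,\mathbf u)$, we have $\Lambda^{\mathbf u}(\boldsymbol\theta)\ge\boldsymbol\theta\cdot\mathbf u-\Gamma$, so $I_j(\mathbf u)\le\Gamma$. Also $F_{\boldsymbol\alpha}(\mathbf u)=0$. Therefore
$$z(\boldsymbol\alpha)\le\alpha_j\Gamma\quad\text{for every }\boldsymbol\alpha\text{ and }\sigma. \tag{7}$$

Fix $\boldsymbol\alpha$ and let $\sigma\to0$. The exclusion rates tend to infinity. For a non-Pareto system, let $I^\circ$ be the rate function of the discrete part of its output. Formula (2) reads
$$\min_{\mathbf x,\mathbf y}\Big\{\alpha_jI^\circ(\mathbf y)+\frac1{2\sigma^2}\Big(\alpha_j\|\mathbf x-\mathbf y\|^2+\sum_i\alpha_i\min_k(x_k-g_k(i))_+^2\Big)\Big\}.$$
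Suppose this stays bounded along a sequence $\sigma\to0$. Any limit point of the minimizing $\mathbf y$ lies in the compact hull of the support and has no Pareto mean strictly below it. By Lemma 6, it is a corner.

This is impossible for $\boldsymbol X$. For $\boldsymbol X^{\mathbf u}$, the limit point must be $\mathbf u$. Since $\mathbf u$ is a vertex of the hull and has mass $\gamma$, we have $I^\circ(\mathbf u)=\Gamma$. Lower semicontinuity and (7) now show that $z(\boldsymbol\alpha)\to\infty$ in the base instance, and $z(\boldsymbol\alpha)\to\alpha_j\Gamma$ in alternative $(j,\mathbf u)$.

We may therefore fix $\sigma$ so small that:

- equal allocation has rate at least one in every instance;
- its rate in the base instance is more than four times its rate in any alternative;
- $z^*>3\Gamma/4$ in every alternative.

By (7), success at task (b) in alternative $(j,\mathbf u)$ then requires $\alpha_j>1/2$.

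**Counting queries.** Suppose the algorithm makes at most $Q$ queries. Let the adversary return the base answer whenever it is admissible. For fixed random choices of the algorithm, the run differs from the base run in at most $Q$ of the $(r-p)C$ alternatives.

For task (a), the base output is correct for the base instance with probability at least $2/3$. It is then wrong in every alternative. For task (b), the base output gives more than half the budget to at most one of the $r-p\ge2$ non-Pareto systems.

In either case, the success probability averaged over the alternatives is at most $1/2+Q/((r-p)C)$. Hence $Q\ge(r-p)C/6$. ∎

## 8 Concluding Remarks

For a fixed number of objectives, the misclassification rate can be approximated to any fixed relative accuracy with the same worst-case order of terms as the phantom heuristic. Up to logarithmic factors, the whole allocation problem can be solved to that accuracy at the same order of cost. Neither statement needs normality or independence between the objectives.

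The results have limits. The constants grow quickly with $d$, and we report no numerical experiments. The instances in Theorem 5 are not normal, so faster algorithms may exist for special families of laws. We also do not claim that the power of $\varepsilon$ in Theorem 2 is optimal. Finally, like the theorem it strengthens, our analysis concerns static allocations of independent replications with known rate functions. A sequential procedure that tracks an estimated allocation need not inherit its static rate [Li and Wan, 2026].

## References

E. A. Applegate, G. Feldman, S. R. Hunter, and R. Pasupathy. Multi-objective ranking and selection: optimal sampling laws and tractable approximations via SCORE. Preprint, Optimization Online, 2018.

B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10(3):229–249, 1990.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

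É. Crépon, A. Garivier, and W. M. Koolen. Sequential learning of the Pareto front for multi-objective bandits. In *Proceedings of AISTATS*, 2024. arXiv:2501.17513.

U. Das, A. Shukla, and D. Basu. FraPPE: fast and efficient preference-based pure exploration. arXiv:2508.16487, 2025.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

G. Feldman and S. R. Hunter. SCORE allocations for bi-objective ranking and selection. *ACM Transactions on Modeling and Computer Simulation*, 28(1):7:1–7:28, 2018.

L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM Journal on Discrete Mathematics*, 13(4):505–520, 2000.

N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2):630–652, 2007.

P. W. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In *Proceedings of the Winter Simulation Conference*, pages 577–585, 2004.

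S. Har-Peled, H. Kaplan, and M. Sharir. Approximating the $k$-level in three-dimensional plane arrangements. In *Proceedings of SODA*, pages 1193–1212, 2016. arXiv:1601.04755.

S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 45(3):462–496, 2011.

S. R. Hunter and B. McClosky. Maximizing quantitative traits in the mating design problem via simulation-based Pareto estimation. *IIE Transactions*, 48(6):565–578, 2016.

H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38(3):982–1011, 2008.

C. Kone, M. Jourdan, and E. Kaufmann. Pareto set identification with posterior sampling. In *Proceedings of AISTATS*, 2025. arXiv:2411.04939.

J. Li, W. Liu, G. Pedrielli, L. H. Lee, and E. P. Chew. Optimal computing budget allocation to select the non-dominated systems – a large deviations perspective. *IEEE Transactions on Automatic Control*, 2018.

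Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2(3):169–186, 1992.
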